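\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\erf}{erf}

\title{\textbf{The Sharp Price of Dominating Least Squares in Gaussian Regression, with Applications to Nested Spike and Slab Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators built on sparsity or on a group structure can do far worse than least squares when the structure is wrong. We determine how much risk must be given up to rule this out. The setting is linear regression with an arbitrary fixed design of rank $d\geq3$, Gaussian errors of known variance $\sigma^{2}$, and in-sample prediction risk in units of $\sigma^{2}$, so that least squares has risk $d$. We show that every estimator, however irregular, can be replaced by one whose risk is below $d$ at every parameter and exceeds the original risk by at most a constant times $\sqrt d\,\log\{2+\|X\beta\|^{2}/(\sigma^{2}d^{3/2})\}$. The worst case of this price, over all estimators and over $\|X\beta\|\leq\sigma B$, is $(1+o(1))\,d\,\erf\{H/(2\sqrt d)\}$ when $d$ and $H=\log(B^{2}/d^{3/2})$ tend to infinity. For $B\geq1$, dominance therefore costs $o(d)$ if and only if $\log B=o(\sqrt d)$. These upper bounds are existence results. We also give two explicit estimators that dominate least squares. The first averages over a nested spike and slab prior and satisfies a bi-level sparse oracle inequality under every labeling of the covariates. The second corrects any given algorithm after one run on slightly perturbed data.
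\end{abstract}

\section{Introduction}
Methods for variable selection gain accuracy by assuming structure in the regression coefficients, and they lose accuracy when the assumption fails. This paper asks whether the gain can be kept while the loss is removed. We work with the model
\begin{equation}\label{model}
y=\sum_{k=1}^{m}X_{G_{k}}\beta_{G_{k}}+\epsilon,\qquad \epsilon\sim\text{Normal}(0,\sigma^{2}I_{n}),
\end{equation}
where $G_{1},\dots,G_{m}$ partition the $p$ covariates, $\sigma$ is known, and the fixed design $X$ has rank $d\geq3$. Nothing else is assumed about $X$, and $p$ may exceed $n$. The risk of $\widehat\beta$ is $\sigma^{-2}\E\|X\widehat\beta-X\beta\|^{2}$. The benchmark is least squares, whose risk equals $d$ for every $\beta$.

The group lasso \cite{yuanlin} improves on this benchmark when few groups are active \cite{huangzhang,lounici}. To allow zero coefficients inside active groups, Yen and Yen \cite{yenyen} introduced the nested spike and slab prior. Their gvsnss estimator minimizes
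\begin{equation}\label{gvsnss}
\|y-X\beta\|^{2}+\lambda\|\beta\|^{2}+\rho_{1}\sum_{j=1}^{p}\mathbb{I}\{\beta_{j}\neq0\}+\rho_{2}\sum_{k=1}^{m}\sqrt{|G_{k}|}\,\mathbb{I}\{\beta_{G_{k}}\neq0\}.
\end{equation}
Later work has established optimal rates of estimation and selection under such bi-level sparsity \cite{abramovich,caizhangzhou,zhangetal,liuetal}.

These guarantees say little when the structure is wrong. Yen and Yen observed in simulations that their estimator falls behind the lasso in estimation and prediction when many covariates carry the wrong group label. They also studied its invariance to the labels when the group penalty is asymptotically negligible. The estimator can fall behind least squares as well. With an orthonormal design, $\lambda=\rho_{2}=0$ and $\rho_{1}=2\sigma^{2}\log p$, it is hard thresholding, whose largest risk is about $2d\log p$. The James--Stein estimator \cite{jamesstein} never has this defect, but it makes poor use of sparsity \cite{bhadra}. The usual tool for combining two estimators, Stein's unbiased risk estimate, does not apply to the discontinuous minimizer of (\ref{gvsnss}).

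We show that no regularity is needed. Take any estimator, and require a replacement whose risk is at most $d$ at \emph{every} $\beta$. Let $\PP(d,B)$ be the increase in risk over $\|X\beta\|\leq\sigma B$ that this requirement forces for the least favorable estimator. Our main result is
\begin{equation}\label{main}
\PP(d,B)=(1+o(1))\,d\,\erf\Big(\frac{H}{2\sqrt d}\Big),\qquad H=\log\frac{B^{2}}{d^{3/2}},
\end{equation}
as $d\to\infty$ and $H\to\infty$. When also $H=o(\sqrt d)$, the right hand side is asymptotic to $H\sqrt{d/\pi}$. When $H$ is bounded above, the price is $O(\sqrt d)$. For signals of size polynomial in $d$, any estimator can thus be made to dominate least squares at a cost of $O(\sqrt d\log d)$. The cost is a fixed fraction of $d$ only for signals of size $\exp(c\sqrt d)$ or more. Formula (\ref{main}) also gives the high-dimensional worst case of the restricted Bayes problem of Hodges and Lehmann \cite{hodgeslehmann} when the risk is capped at its minimax value.

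The same argument shows that one estimator can compete with $M$ arbitrary estimators at once, for example gvsnss estimators under different labelings together with the lasso. The leading extra cost is $\sqrt{d/\pi}\log M$. This is sharp when $M\to\infty$ and $\log M=o(\sqrt d)$. These general upper bounds come from a duality argument and do not supply an algorithm, so we complement them with two explicit constructions.

Section \ref{sec:notation} fixes notation. Section \ref{sec:estimators} presents the explicit constructions and reviews related work. Section \ref{sec:asymptotic} contains the results for arbitrary estimators, including (\ref{main}). Section \ref{sec:discussion} discusses limitations. The theorems are proved in the appendices.

\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm, $x_{+}=\max(x,0)$ and $\log_{+}x=(\log x)_{+}$. The point of $[a,b]$ closest to $x$ is $[x]_{a}^{b}$. For a set $R$ of groups, $G_{R}=\cup_{k\in R}G_{k}$ and $q_{R}=|G_{R}|$. The total mass of a measure $\nu$ is $|\nu|$, the standard normal density on $\mathbb{R}^{d}$ is $\phi$, and the Laplacian is $\Delta$. The letter $C$ denotes absolute constants. The error function is $\erf(x)=\Prob(|N|\leq\sqrt2x)$ for a standard normal $N$.

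For $\xi\sim\text{Normal}(0,I_{d})$ we put $W=\|\xi\|^{2}-d$. Then $\E W=0$ and $\E W^{2}=2d$. Integration of the chi-square density and Stirling's formula give
\begin{equation}\label{wplus}
\E W_{+}=\frac{2(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\leq\sqrt{d/\pi},
\end{equation}
and the ratio of the two sides of the inequality tends to one as $d\to\infty$.

\section{Estimators that dominate least squares}\label{sec:estimators}
\subsection{Model}
Let the columns of $Q$ be an orthonormal basis of the column space of $X$. With $z=Q^{T}y/\sigma$ and $\theta=Q^{T}X\beta/\sigma$, model (\ref{model}) becomes
\[
z=\theta+\xi,\qquad \xi\sim\text{Normal}(0,I_{d}),\qquad\theta\in\mathbb{R}^{d},
\]
and $\|\theta\|=\|X\beta\|/\sigma$. An estimator $\widehat\beta$ corresponds to $\delta=Q^{T}X\widehat\beta/\sigma$, with risk $\R(\delta,\theta)=\E_{\theta}\|\delta-\theta\|^{2}$. Every $\delta$ arises in this way. The component of $y$ orthogonal to the columns of $X$ acts as external randomization, which we allow.

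Least squares is $\delta=z$. The James--Stein estimator $\{1-(d-2)/\|z\|^{2}\}z$ has risk $d-J(\theta)$, where
\begin{equation}\label{js}
J(\theta)=(d-2)^{2}\,\E_{\theta}\|z\|^{-2}\geq\frac{(d-2)^{2}}{d+\|\theta\|^{2}}.
\end{equation}
Let $\mathcal{D}$ be the class of estimators with $\R(\delta,\theta)\leq d$ for all $\theta\in\mathbb{R}^{d}$. These are the minimax estimators. We define the \emph{price of dominance} by
\begin{equation}\label{price}
\PP(d,B)=\sup_{\delta}\ \inf_{\delta'\in\mathcal{D}}\ \sup_{\|\theta\|\leq B}\big\{\R(\delta',\theta)-\R(\delta,\theta)\big\}.
\end{equation}
Requiring $\R(\delta',\theta)<d$ gives the same quantity, since $\delta'$ can be averaged with the James--Stein estimator using an arbitrarily small weight.

\subsection{Averaging over a nested spike and slab prior}
For $S\subseteq\{1,\dots,p\}$, let $\Pi_{S}$ be the projection onto the column space of $Q^{T}X_{S}$ and let $d_{S}$ be its rank. Put $r_{S}=z-\Pi_{S}z$. Fix weights $a_{S}>0$ with $\sum_{S}a_{S}\leq1$. For the sets with $2d_{S}<d-2$, define
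\[
g_{S}=\frac{(d-2)(d-2-2d_{S})}{\|r_{S}\|^{2}},\qquad
w_{S}=\frac{a_{S}\,g_{S}^{(d-2)/4}}{\sum_{S'}a_{S'}\,g_{S'}^{(d-2)/4}},
\]
and set
\begin{equation}\label{average}
\delta_{a}=z-(d-2)\sum_{S}w_{S}\frac{r_{S}}{\|r_{S}\|^{2}}.
\end{equation}
Both sums run over these sets only. Like the Bayes factor used for tuning in \cite{yenyen}, the weight $w_{S}$ is a negative power of a residual sum of squares.

\begin{theorem}\label{thm:average}
For every $d\geq3$ and every $\theta$, we have $\R(\delta_{a},\theta)<d$ and
\[
\R(\delta_{a},\theta)\leq\min_{S\subseteq\{1,\dots,p\}}\Big\{\|\theta-\Pi_{S}\theta\|^{2}+2d_{S}+4\log\frac{1}{a_{S}}\Big\}+2.
\]
\end{theorem}

We choose $a_{S}$ by a nested prior with an extra layer for mis-labeled covariates. Draw nonnegative integers $r,s_{1},s_{2}$ with probability $2^{-r-s_{1}-s_{2}-3}$. Then draw uniformly a set $R$ of $r$ groups, a subset $S_{1}$ of $G_{R}$ of size $s_{1}$, and a subset $S_{2}$ of all covariates of size $s_{2}$. Impossible draws produce no set. Let $a_{S}$ be the probability that $S_{1}\cup S_{2}=S$.

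\begin{corollary}\label{cor:nested}
With these weights, for every design of rank $d\geq3$, every partition and every $\beta$, the risk of (\ref{average}) is below $d$. It is also at most
\[
\frac{\|X(\beta-\beta')\|^{2}}{\sigma^{2}}+9\Big\{r\log\frac{em}{r}+s_{1}\log\frac{eq_{R}}{s_{1}}+s_{2}\log\frac{ep}{s_{2}}\Big\}+11
\]
for every $\beta'$ supported on $S_{1}\cup S_{2}$, where $S_{1}\subseteq G_{R}$, $r=|R|$ and $s_{i}=|S_{i}|$. Terms with a zero prefactor are read as zero.
\end{corollary}
\noindent\emph{Proof of Corollary \ref{cor:nested}.} For $S=S_{1}\cup S_{2}$ we have $d_{S}\leq s_{1}+s_{2}$ and
\[
a_{S}^{-1}\leq2^{r+s_{1}+s_{2}+3}\binom{m}{r}\binom{q_{R}}{s_{1}}\binom{p}{s_{2}}.
\]
Apply Theorem \ref{thm:average} and the bound $\log\binom{u}{v}\leq v\log(eu/v)$. \qed

\medskip
With $s_{2}=0$ and equal group sizes, the term in braces is the bi-level rate of \cite{caizhangzhou,zhangetal}. With $r=s_{1}=0$ it is the usual sparse rate, which does not involve the labels. Under restricted isometry conditions these are the minimax rates. Exact dominance over least squares is therefore compatible with both, with no bound on the size of the coefficients.

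\subsection{Correcting a given algorithm}
The sum in (\ref{average}) has exponentially many terms. Our second construction needs only one evaluation of a given estimator $\delta$, such as the output of an algorithm for (\ref{gvsnss}). Fix $0<\kappa\leq1/2$, draw an independent $\xi'\sim\text{Normal}(0,I_{d})$, and put
\[
u=z+\Big(\frac{\kappa}{1-\kappa}\Big)^{1/2}\xi',\qquad v=z-\Big(\frac{1-\kappa}{\kappa}\Big)^{1/2}\xi'.
\]
From $u$ compute two candidates and their prior weights:
\[
t_{0}=u-\frac{(d-2)u}{(1-\kappa)\|u\|^{2}},\qquad t_{1}=\delta(u),\qquad \frac{a_{1}}{a_{0}}=\frac{\kappa(d-2)^{2}}{8\|u\|^{2}},\qquad a_{0}+a_{1}=1.
\]
Let $w_{0},w_{1}$ sum to one with $w_{i}\propto a_{i}\exp\{-\kappa(1-\kappa)\|v-t_{i}\|^{2}/4\}$. The corrected estimator is
\begin{equation}\label{corrected}
\delta_{\kappa}=\kappa v+(1-\kappa)(w_{0}t_{0}+w_{1}t_{1}).
\end{equation}

\begin{theorem}\label{thm:corrected}
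For every estimator $\delta$, every $d\geq3$ and every $\theta$, we have $\R(\delta_{\kappa},\theta)<d$ and
\[
\R(\delta_{\kappa},\theta)\leq\E_{\theta}\|\delta(u)-\theta\|^{2}+\kappa d+\frac{4}{\kappa}\log\Big(1+\frac{72(\|\theta\|^{2}+2d)}{\kappa d^{2}}\Big).
\]
\end{theorem}

For $d\geq4$ and $\kappa=d^{-1/2}$, the last two terms are $O(\sqrt d\,\log(2+\|\theta\|^{2}/d^{3/2}))$. The first term is the risk of $\delta$ when the noise variance is multiplied by $1/(1-\kappa)$. This is harmless for an estimator whose risk bound depends smoothly on the noise level. In general, however, it can exceed $\R(\delta,\theta)$ by an amount of order $d$. Section \ref{asymptotic:bound} compares with $\R(\delta,\theta)$ itself.

\subsection{Connection with other approaches}
The problem of doing well under a prior subject to a cap on the maximum risk goes back to Hodges and Lehmann \cite{hodgeslehmann}. It was developed for normal means by Efron and Morris \cite{efronmorris} and Bickel \cite{bickel}. Berger \cite{berger} showed for normal priors that the Stein effect makes the cap inexpensive in higher dimensions. Zhou and Hwang \cite{zhouhwang} constructed thresholding rules that dominate least squares. These results concern particular priors or estimators. We know of no earlier determination of the price (\ref{price}).

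Theorem \ref{thm:average} combines two known ideas. George \cite{george} obtained minimax estimators that shrink toward several subspaces by mixing superharmonic functions. Leung and Barron \cite{leungbarron} obtained oracle inequalities by exponential weighting of least squares fits; see \cite{rigollet} for sparse and group sparse priors. Their bound applied to the full model exceeds $d$, so it does not give dominance. Theorem \ref{thm:corrected} uses the same weighting together with the splitting of a Gaussian observation by added noise \cite{nemirovski}. Sharp oracle inequalities without splitting are known for affine estimators \cite{dalalyan}, and selection by unbiased risk estimates has been analyzed for Lipschitz estimators \cite{belleczhang}. Arbitrary estimators are covered in \cite{baraud}, with a leading constant above one and an additional approximation term.

The proofs for Section \ref{asymptotic_bound_section} rest on Brown's identity \cite{brown} and on a form of de Bruijn's identity \cite{stam,guo}. The least favorable estimator decodes a random code near capacity. The Gaussian fluctuation behind the error function in (\ref{main}) is the one found for unconstrained constellations by Ingber, Zamir and Feder \cite{ingber}.

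\section{Asymptotic analysis}\label{sec:asymptotic}\label{asymptotic_bound_section}
\subsection{A risk bound for arbitrary estimators}\label{asymptotic:bound}
We begin with a bound that holds in every dimension. Put
\[
l(\theta)=\log\big(1+\|\theta\|^{2}/d^{3/2}\big).
\]

\begin{theorem}\label{thm:general}
Let $d\geq3$, let $\delta_{1},\dots,\delta_{M}$ be arbitrary estimators, and let $a_{1},\dots,a_{M}>0$ have sum at most one. There is an estimator $\delta^{*}$ such that, for all $\theta\in\mathbb{R}^{d}$ and all $k$,
\begin{align}
\R(\delta^{*},\theta)&\leq d-J(\theta)/2,\label{general1}\\
\R(\delta^{*},\theta)&\leq\R(\delta_{k},\theta)+\sqrt{\frac d\pi}\Big\{\log\frac1{a_{k}}+l(\theta)\Big\}+C\Big\{\sqrt{d(1+l(\theta))}+l(\theta)\Big\}.\label{general2}
\end{align}
\end{theorem}

Thus $\delta^{*}$ keeps half of the James--Stein improvement at every parameter. The proof uses an exact formula for the increase in Bayes risk when several priors are mixed. This increase is the covariance of $W$ with minus the log posterior probability of the correct component. Since $W$ has standard deviation $\sqrt{2d}$, each unit of log odds costs order $\sqrt d$. The James--Stein improvement, about $d^{2}/\|\theta\|^{2}$ for large $\theta$, pays for giving the other estimators prior odds of about $d^{3/2}/\|\theta\|^{2}$. This explains the term $l(\theta)$.

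\begin{corollary}\label{cor:labels}
In model (\ref{model}), let $\widehat\beta_{1},\dots,\widehat\beta_{M}$ be any estimators, such as the lasso and minimizers of (\ref{gvsnss}) under several labelings, tuned in any way. Some estimator has risk below $d$ for all $\beta$, and risk exceeding the smallest of the $M$ risks by at most
\[
C\sqrt d\,\Big\{\log M+\log\Big(2+\frac{\|X\beta\|^{2}}{\sigma^{2}d^{3/2}}\Big)\Big\}.
\]
For any prior with $\E\|X\beta\|^{2}\leq\sigma^{2}B^{2}$, some estimator in $\mathcal{D}$ has Bayes risk within $C\sqrt d\,\log(2+B^{2}/d^{3/2})$ of the optimum.
\end{corollary}
\noindent\emph{Proof of Corollary \ref{cor:labels}.} For the first claim take $a_{k}=1/M$ in Theorem \ref{thm:general}. For the second, apply the first to the posterior mean, integrate over the prior, and use Jensen's inequality. \qed

\subsection{The price of dominance}
\begin{theorem}\label{thm:price}
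Let $d\to\infty$, let $B$ depend on $d$, and put $H=\log(B^{2}/d^{3/2})$. If $H$ is bounded above, then $\PP(d,B)=O(\sqrt d)$. If $H\to\infty$, then
\[
\PP(d,B)=(1+o(1))\,d\,\erf\Big(\frac{H}{2\sqrt d}\Big).
\]
In particular, $\PP(d,B)=(1+o(1))H\sqrt{d/\pi}$ if $H\to\infty$ and $H=o(\sqrt d)$.
\end{theorem}

The lower bound is proved for the average risk under a prior on the ball, with $\delta$ its posterior mean. The same formula therefore gives the largest loss of Bayes risk that the constraint $\delta'\in\mathcal{D}$ can cause for a prior supported on $\|\theta\|\leq B$.

\begin{corollary}\label{cor:iff}
For $B\geq1$ and $d\to\infty$, we have $\PP(d,B)=o(d)$ if and only if $\log B=o(\sqrt d)$.
\end{corollary}
\noindent\emph{Proof of Corollary \ref{cor:iff}.} If $\log B=o(\sqrt d)$, use Theorem \ref{thm:general} with $M=1$. Otherwise $H\geq c\sqrt d$ along a subsequence for some $c>0$, and Theorem \ref{thm:price} gives $\liminf\PP(d,B)/d\geq\erf(c/2)$ along it. \qed

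\subsection{Several candidate estimators}
Theorem \ref{thm:price} shows that the coefficient of $l(\theta)$ in (\ref{general2}) cannot be reduced. The same is true of the coefficient of $\log(1/a_{k})$, even if dominance is not required.

\begin{theorem}\label{thm:several}
Let $d\to\infty$ and $M\to\infty$ with $\log M=o(\sqrt d)$. There are estimators $\delta_{1},\dots,\delta_{M}$ such that
\[
\inf_{\delta}\ \sup_{\|\theta\|^{2}\leq d^{3/2}\log M}\Big\{\R(\delta,\theta)-\min_{k}\R(\delta_{k},\theta)\Big\}\geq(1-o(1))\sqrt{d/\pi}\,\log M.
\]
\end{theorem}

On this ball $l(\theta)=o(\log M)$, so Theorem \ref{thm:general} gives a matching upper bound. For least squares fits on $M$ fixed subspaces the cost is at most $4\log M$ \cite{leungbarron}. Allowing arbitrary candidates multiplies it by a factor of order $\sqrt d$.

\section{Discussion}\label{sec:discussion}
We have found the asymptotic worst-case cost of making an estimator dominate least squares. For signals of polynomial size it is $O(\sqrt d\log d)$, whatever the design and the estimator. A bi-level sparse oracle inequality can be had together with dominance for signals of any size.

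The results have several limits. They assume Gaussian errors with known variance and concern in-sample prediction. The dominating estimators are in general not sparse, so they replace the fitted values of a selection method and not its list of selected variables. Theorem \ref{thm:general} is not constructive, and the efficient construction (\ref{corrected}) compares with the original estimator at a slightly larger noise level. The least favorable estimator in Theorem \ref{thm:price} is not a variable selection method, and for particular methods the price may be much smaller.

Two questions remain open. One is the exact order of $\PP(d,B)$ for $B=o(d^{3/4})$. The other is whether the factor $\sqrt d$ in (\ref{general2}) can be replaced by a quantity that decreases with $\R(\delta_{k},\theta)$.

\appendix
\section{Proof of Theorems \ref{thm:average} and \ref{thm:corrected}}
\noindent\emph{Proof of Theorem \ref{thm:average}.} Put $\alpha=(d-2)/4$ and $F=\sum_{S}a_{S}g_{S}^{\alpha}$, so that $\delta_{a}=z+2\nabla\log F$. The field $\nabla\log F$ is smooth outside a finite union of subspaces of codimension at least three. Its squared norm and its first derivatives are bounded by a multiple of $\sum_{S}\|r_{S}\|^{-2}$, which has finite expectation. Hence Stein's formula \cite{stein} applies and gives $\R(\delta_{a},\theta)=d+4\E_{\theta}[\Delta F/F]$. From
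\[
\Delta\|r_{S}\|^{-2\alpha}=-2\alpha(d-d_{S}-2-2\alpha)\|r_{S}\|^{-2\alpha-2}
\]
we get $4\Delta g_{S}^{\alpha}=-g_{S}^{\alpha+1}$. Therefore
\[
\R(\delta_{a},\theta)=d-\E_{\theta}\Big[F^{-1}\sum_{S}a_{S}g_{S}^{\alpha+1}\Big]<d.
\]
Since $\sum_{S}a_{S}\leq1$, H\"older's inequality gives $\sum_{S}a_{S}g_{S}^{\alpha+1}\geq F^{1+1/\alpha}$. The expression in brackets is thus at least $F^{1/\alpha}\geq a_{S}^{1/\alpha}g_{S}$ for each $S$ in the sum.

Fix such an $S$ and write $D=d-2$ and $b=\|\theta-\Pi_{S}\theta\|^{2}$. The Poisson mixture representation of the noncentral chi-square law and Jensen's inequality give $\E_{\theta}\|r_{S}\|^{-2}\geq1/(D-d_{S}+b)$. Using $1-xy\leq(1-x)+(1-y)$ for $x,y\in[0,1]$, we obtain
\[
\R(\delta_{a},\theta)\leq2+D\Big(1-a_{S}^{4/D}\,\frac{D-2d_{S}}{D-d_{S}+b}\Big)\leq2+4\log\frac1{a_{S}}+\frac{D(d_{S}+b)}{D-d_{S}+b}.
\]
The last fraction equals $b+d_{S}+(d_{S}^{2}-b^{2})/(D-d_{S}+b)$, which is at most $b+2d_{S}$ because $D>2d_{S}$. For the remaining sets $2d_{S}+2\geq d$, and the bound follows from $\R(\delta_{a},\theta)<d$. \qed

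\medskip
\noindent\emph{Proof of Theorem \ref{thm:corrected}.} The vectors $u$ and $v$ are independent, with mean $\theta$ and covariances $I_{d}/(1-\kappa)$ and $I_{d}/\kappa$. Condition on $u$ and on any randomization in $\delta$. Put $\bar t=\sum_{i}w_{i}t_{i}$ and $V=\sum_{i}w_{i}\|t_{i}-\bar t\|^{2}$. The divergence of $\bar t$ in $v$ is $\kappa(1-\kappa)V/2$, so Stein's formula gives $\E\langle v-\theta,\bar t-\theta\rangle=(1-\kappa)\E V/2$. Also
\[
\|\bar t-\theta\|^{2}=\sum_{i}w_{i}\|t_{i}-v\|^{2}-V-\|v-\theta\|^{2}+2\langle v-\theta,\bar t-\theta\rangle.
\]
When we expand $\|\kappa(v-\theta)+(1-\kappa)(\bar t-\theta)\|^{2}$ and take expectations, the terms in $V$ cancel:
\[
\E\|\delta_{\kappa}-\theta\|^{2}=\kappa d+(1-\kappa)^{2}\,\E\Big[\sum_{i}w_{i}\|t_{i}-v\|^{2}-\|v-\theta\|^{2}\Big].
\]
With $\tau=4/\{\kappa(1-\kappa)\}$, the weights minimize $\sum_{i}w_{i}\{\|t_{i}-v\|^{2}+\tau\log(w_{i}/a_{i})\}$ over probability vectors, and $\sum_{i}w_{i}\log(w_{i}/a_{i})\geq0$. So the sum in brackets is at most $\|t_{j}-v\|^{2}+\tau\log(1/a_{j})$ for $j=0,1$. Removing the conditioning,
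\[
\R(\delta_{\kappa},\theta)\leq\kappa d+(1-\kappa)^{2}\E\|t_{j}-\theta\|^{2}+\frac4\kappa\,\E\log\frac1{a_{j}}.
\]
For $j=0$, the James--Stein risk formula gives
\[
(1-\kappa)^{2}\E\|t_{0}-\theta\|^{2}=(1-\kappa)d-(d-2)^{2}\E\|u\|^{-2}.
\]
Since $\log(1/a_{0})\leq a_{1}/a_{0}$, the risk is at most $d-(d-2)^{2}\E\|u\|^{-2}/2<d$. For $j=1$, apply Jensen's inequality to $\log(1/a_{1})=\log(1+a_{0}/a_{1})$, and use $\E\|u\|^{2}\leq\|\theta\|^{2}+2d$ and $d^{2}\leq9(d-2)^{2}$. \qed

\section{Proof of Theorem \ref{thm:general}}
For a nonzero finite measure $\nu$ with compact support, put
\[
\varrho(\nu)=\inf_{\delta}\int\R(\delta,\theta)\,\nu(d\theta),\qquad f_{\nu}=\nu*\phi,\qquad I(f)=\int\frac{\|\nabla f\|^{2}}{f}.
\]
The infimum is attained by the posterior mean $z+\nabla\log f_{\nu}(z)$. Pythagoras' theorem then gives Brown's identity
\begin{equation}\label{brown}
\varrho(\nu)=d|\nu|-I(f_{\nu}).
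\end{equation}
The first lemma is a standard minimax argument.

\begin{lemma}\label{lem:dual}
Let $g:\mathbb{R}^{d}\to[0,\infty)$ satisfy $\varrho(\nu)\leq\int g\,d\nu$ for every finitely supported $\nu$. Then some estimator has $\R(\delta,\theta)\leq g(\theta)$ for all $\theta$.
\end{lemma}
\begin{proof}
Fix a finite set $\Theta$ and $\eta>0$. The vectors in $\mathbb{R}^{\Theta}$ that lie above the risk vector of some nonrandomized estimator form a convex set. If $g+\eta$ were not in this set, separation would give a nonzero $\nu\geq0$ on $\Theta$ with $\varrho(\nu)\geq\int g\,d\nu+\eta|\nu|$, contrary to the hypothesis. So the sets
\[
\{\delta\in L^{2}(\phi;\mathbb{R}^{d}):\R(\delta,\theta)\leq g(\theta)+\eta\},\qquad\theta\in\mathbb{R}^{d},\ \eta>0,
\]
have the finite intersection property. They are convex, and closed by Fatou's lemma, hence weakly closed. Those with $\theta=0$ are bounded, hence weakly compact. Their intersection is therefore nonempty.
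\end{proof}

\begin{lemma}\label{lem:identity}
Let $\nu_{k}$ be finitely many nonzero finite measures with compact support. Put $f_{k}=\nu_{k}*\phi$, $f=\sum_{k}f_{k}$ and $U_{k}=\log(f/f_{k})$. Then the gap $\mathcal{G}=\varrho(\sum_{k}\nu_{k})-\sum_{k}\varrho(\nu_{k})$ satisfies
\[
\mathcal{G}=\sum_{k}I(f_{k})-I(f)=\sum_{k}\int U_{k}\,\Delta f_{k}=\sum_{k}\int\E_{\theta}[U_{k}(z)W]\,\nu_{k}(d\theta).
\]
\end{lemma}
\begin{proof}
The first equality is (\ref{brown}). The gradient of $U_{k}$ is a difference of posterior means and is bounded, so we may integrate by parts:
\[
\int U_{k}\Delta f_{k}=I(f_{k})-\int\nabla\log f\cdot\nabla f_{k}.
\]
Summing over $k$ gives the second equality. The third follows from $\Delta\phi(x)=(\|x\|^{2}-d)\phi(x)$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:general}.} Write the right hand side of (\ref{general2}) as $\R(\delta_{k},\theta)+c_{k}(\theta)$. Let $g$ be the minimum of $d-J/2$ and these $M$ functions. Given a finitely supported $\nu$, split it as $\nu_{0}+\nu_{1}+\dots+\nu_{M}$ according to which function attains the minimum, with index $0$ for $d-J/2$. Zero measures are omitted below. We have $\varrho(\nu_{0})\leq\int(d-J)\,d\nu_{0}$ and $\varrho(\nu_{k})\leq\int\R(\delta_{k},\cdot)\,d\nu_{k}$. By Lemma \ref{lem:dual} it suffices to prove
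\begin{equation}\label{goal}
\mathcal{G}\leq\frac12\int J\,d\nu_{0}+\sum_{k\geq1}\int c_{k}\,d\nu_{k}.
\end{equation}

For $x,w\geq0$ and $t>0$, maximization over $x$ shows that $xw\leq t(e^{x}-1)+w\log_{+}(w/t)$. Apply this with $x=U_{k}\geq0$ and $w=W_{+}$. For any positive functions $t_{k}(z)$, Lemma \ref{lem:identity} gives
\begin{equation}\label{young}
\mathcal{G}\leq\sum_{k}\int t_{k}\,(f-f_{k})+\sum_{k}\int\E_{\theta}\Big[W_{+}\log_{+}\frac{W_{+}}{t_{k}(z)}\Big]\nu_{k}(d\theta).
\end{equation}
Put $\omega(z)=e^{-l(z)}=(1+\|z\|^{2}/d^{3/2})^{-1}$ and $\ell(z)=1+l(z)$. We choose
\[
t_{k}=a_{k}\sqrt d\,\omega/36\quad(k\geq1),\qquad t_{0}=A(\sqrt{d\ell}+\ell),
\]
where the absolute constant $A\geq64$ is fixed below. From $\|x+x'\|^{2}\leq2\|x\|^{2}+2\|x'\|^{2}$ we have
\begin{equation}\label{peetre}
|l(z)-l(\theta)|\leq\log(2+2\|\xi\|^{2}/d^{3/2}).
\end{equation}

\textbf{Bounding the first sum in (\ref{young}).} Since $\omega\leq\min(1,d^{3/2}\|z\|^{-2})$ and $d^{2}\leq9(d-2)^{2}$,
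\[
\sum_{k\geq1}\int t_{k}(f-f_{k})\leq\frac{\sqrt d}{36}\int\omega f\leq\frac{\sqrt d}{36}\sum_{k\geq1}|\nu_{k}|+\frac14\int J\,d\nu_{0}.
\]
Jensen's inequality gives $\E_{\theta}\ell(z)\leq2+l(\theta)$, and hence
\[
\int t_{0}(f-f_{0})=\sum_{k\geq1}\int\E_{\theta}t_{0}(z)\,d\nu_{k}\leq CA\sum_{k\geq1}\int\big\{\sqrt{d(1+l)}+l\big\}\,d\nu_{k}.
\]

\textbf{Bounding the second sum for $k\geq1$.} By (\ref{peetre}),
\[
\log_{+}\frac{W_{+}}{t_{k}(z)}\leq\log\frac1{a_{k}}+l(\theta)+\log\Big(2+\frac{2\|\xi\|^{2}}{d^{3/2}}\Big)+\log_{+}\frac{36W_{+}}{\sqrt d}.
\]
The last two terms have second moments bounded uniformly in $d$. By (\ref{wplus}) and the Cauchy--Schwarz inequality, the expectation in (\ref{young}) is at most
\[
\sqrt{d/\pi}\,\{\log(1/a_{k})+l(\theta)\}+C\sqrt d.
\]

\textbf{Bounding the second sum for $k=0$.} Put $\Psi=\min(W_{+}^{2}/d,W_{+})$. The inequality $\Prob(W\geq2\sqrt{dx}+2x)\leq e^{-x}$ of Laurent and Massart \cite{laurent} gives $\Prob(\Psi\geq16x)\leq e^{-x}$, so $\E e^{\Psi/32}\leq2$. If $W>t_{0}(z)$, then $\Psi\geq A\ell(z)$. Thus
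\[
\mathbb{I}\{W>t_{0}(z)\}\leq e^{\Psi/64}e^{-A\ell(z)/64}\leq e^{\Psi/64}e^{-A/64}\omega(z).
\]
Using $t_{0}\geq\sqrt d$, then (\ref{peetre}), then the Cauchy--Schwarz inequality, we find
\[
\E_{\theta}\Big[W_{+}\log_{+}\frac{W_{+}}{t_{0}}\Big]\leq e^{-A/64}\omega(\theta)\,\E\Big[\frac{W^{2}}{\sqrt d}\Big(2+\frac{2\|\xi\|^{2}}{d^{3/2}}\Big)e^{\Psi/64}\Big]\leq Ce^{-A/64}\sqrt d\,\omega(\theta).
\]
By (\ref{js}), $\sqrt d\,\omega(\theta)\leq9J(\theta)$. We fix $A$ so large that the right hand side is at most $J(\theta)/4$. Adding the bounds proves (\ref{goal}). \qed

\section{Proof of the upper bound in Theorem \ref{thm:price}}
If $H$ is bounded above, apply Theorem \ref{thm:general} with $M=1$ and $a_{1}=1$. Now let $H\to\infty$. By passing to subsequences we may assume $H/\sqrt d\to c\in[0,\infty]$. For $c=0$, Theorem \ref{thm:general} gives $\PP(d,B)\leq(1+o(1))H\sqrt{d/\pi}$, and $\erf(x)\sim2x/\sqrt\pi$ as $x\to0$. For $c=\infty$, the choice $\delta'=z$ gives $\PP(d,B)\leq d$.

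Let $0<c<\infty$. We will show that
\begin{equation}\label{critical}
I(f_{1})-I(f_{0}+f_{1})\leq d\,\erf(c/2)+o(d),
\end{equation}
uniformly over finitely supported measures $\nu_{0}$ on $\mathbb{R}^{d}$ and finitely supported probability measures $\nu_{1}$ on $\{\|\theta\|\leq B\}$, where $f_{k}=\nu_{k}*\phi$.

To see that this suffices, call the right hand side $c_{d}$ and fix $\delta$. Let $g=\min\{d,\R(\delta,\cdot)+c_{d}\}$ on the ball and $g=d$ outside it. Split a finitely supported $\nu$ into its part $\nu_{1}$ on $\{g<d\}$ and the remainder $\nu_{0}$. By (\ref{brown}), (\ref{critical}) and homogeneity,
\[
\varrho(\nu)\leq d|\nu_{0}|+\varrho(\nu_{1})+c_{d}|\nu_{1}|\leq\int g\,d\nu.
\]
Lemma \ref{lem:dual} then gives $\PP(d,B)\leq c_{d}$.

We turn to (\ref{critical}). Put $f=f_{0}+f_{1}$. Since $I(f_{1})\leq d$, we may assume $I(f)\leq d$. Expectations below refer to $\theta\sim\nu_{1}$ and $z=\theta+\xi$. Put
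\[
U=\log(f/f_{1}),\qquad s=\nabla\log f_{1},\qquad\bar s=\nabla\log f,\qquad t=\log d.
\]
Then $\E\|s\|^{2}=I(f_{1})$ and $\E[e^{U}\|\bar s\|^{2}]=I(f)$. Because $s=-\E[\xi\mid z]$, we also have $\|s\|^{2}\leq d+\E[W\mid z]$. For a bounded Lipschitz function $\psi$, integration by parts gives
\begin{equation}\label{parts}
\E[W\psi(U)]=\int\psi(U)\Delta f_{1}=\E\big[\psi'(U)(\|s\|^{2}-s\cdot\bar s)\big].
\end{equation}
The values of $\psi'$ at finitely many kinks do not matter, since $\nabla U=\bar s-s$ vanishes almost everywhere on each level set of $U$.

\textbf{Small values of $U$.} Take $\psi(u)=[u]_{0}^{t}$ in (\ref{parts}) and use $2s\cdot\bar s\leq\|s\|^{2}+\|\bar s\|^{2}$. This gives $\E[\|s\|^{2};U\leq t]\leq I(f)+2t\sqrt{2d}$. Therefore
\begin{equation}\label{reduce}
I(f_{1})-I(f)\leq\E[\|s\|^{2};U>t]+o(d).
\end{equation}

\textbf{Large values of $U$.} Comparing the Bayes risk of $\nu_{0}+\nu_{1}$ with that of the James--Stein estimator shows that $I(f)\geq(d-2)^{2}\int f\|z\|^{-2}$. So $\int_{\|z\|\leq2B}f\leq36B^{2}/d$, and
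\begin{equation}\label{largeU}
\Prob(U>t+H)\leq e^{-t-H}\,\frac{36B^{2}}{d}+\Prob(\|\xi\|>B)\leq\frac{36}{\sqrt d}+\frac{d}{B^{2}}=o(1).
\end{equation}

\textbf{Intermediate values of $U$.} Let $x(u)=2(u-t)-H$. Define $\psi$ by $\psi(t+H/2)=0$ and
\[
\psi'(u)=\exp\Big\{\frac{x(u)^{2}-H^{2}}{4d}\Big\}\,\mathbb{I}\{t<u\leq t+H\}.
\]
Then $0\leq\psi'\leq1$ and $\E[\psi'(U)|s\cdot\bar s|]\leq\{I(f_{1})e^{-t}I(f)\}^{1/2}\leq\sqrt d$. On $\{U>t\}$ write $\|s\|^{2}=\psi'(U)\|s\|^{2}+(1-\psi'(U))\|s\|^{2}$. Bound the first part by (\ref{parts}), and the second by $\|s\|^{2}\leq d+\E[W\mid z]$ and (\ref{largeU}). We obtain
\[
\E[\|s\|^{2};U>t]\leq\E\big[W\psi(U)+d(1-\psi'(U))\mathbb{I}\{t<U\leq t+H\}\big]+o(d).
\]
For fixed $W$, the expression in brackets is a continuous function of $U$. It is constant on either side of $[t,t+H]$, and inside this interval its derivative is $\psi'(U)\{W-x(U)\}$. Its maximum is thus at $x(U)=[W]_{-H}^{H}$, and equals
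\[
W\chi(W)+d(1-2\chi'(W))\mathbb{I}\{|W|<H\},\qquad\chi(w)=\frac12\int_{0}^{[w]_{-H}^{H}}e^{(x^{2}-H^{2})/(4d)}\,dx.
\]
After division by $d$, this is a continuous function of $W/\sqrt d$ with at most linear growth, and it converges locally uniformly as $H/\sqrt d\to c$. By the central limit theorem and $\E W^{2}=2d$, replacing $W$ by $\widetilde W\sim\text{Normal}(0,2d)$ changes the expectation by $o(d)$. Since $\E[\widetilde W\chi(\widetilde W)]=2d\,\E\chi'(\widetilde W)$, the resulting expectation is
\[
d\,\Prob(|\widetilde W|<H)=d\,\erf\{H/(2\sqrt d)\}.
\]
With (\ref{reduce}) this proves (\ref{critical}). \qed

\section{Proof of the lower bounds in Theorems \ref{thm:price} and \ref{thm:several}}
We first describe a construction used in both proofs. In it $B$ and $H$ are any sequences with $B^{2}/d^{3/2}\to\infty$, $H\to\infty$ and $H/\sqrt d\to c<\infty$.

\textbf{A nearly flat prior.} Let $h$ be the probability density proportional to $(1-\|\theta\|^{2}/B^{2})_{+}^{2}$, and put $f_{*}=h*\phi$. Under $h$, the variable $b=1-\|\theta\|^{2}/B^{2}$ has the Beta$(3,d/2)$ law. Hence $\E b^{-1}=(d+4)/4$ and $\E b^{-2}=(d+4)(d+2)/8$. Convolution does not increase Fisher information, so
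\begin{equation}\label{fisher}
I(f_{*})\leq I(h)\leq16B^{-2}\,\E b^{-2}\leq8d^{2}/B^{2}.
\end{equation}
For $z\sim f_{*}$ put $\zeta=\log\{h(0)/f_{*}(z)\}$, which is nonnegative. De Bruijn's identity states that the entropy of $h*\text{Normal}(0,tI_{d})$ has derivative in $t$ equal to half its Fisher information. The entropy of $f_{*}$ therefore exceeds that of $h$ by at most $I(h)/2$, and
\begin{equation}\label{zeta}
\E\zeta\leq2\E\log(1/b)+I(h)/2\leq2\log d+4d^{2}/B^{2}=o(\sqrt d).
\end{equation}

\textbf{A random code.} Let $N$ be the smallest integer that is at least $e^{-H/2}(2\pi e)^{-d/2}/h(0)$. The latter number exceeds one for large $d$, because $1/h(0)\geq(9/16)(B/\sqrt d)^{d}$. Draw $\theta_{1},\dots,\theta_{N}$ independently from $h$. Let $\nu_{1}$ be their empirical distribution and $f_{1}=\nu_{1}*\phi$. Put $z=\theta_{1}+\xi$. From now on expectations include the draw of the code. By symmetry, using $\theta_{1}$ is equivalent to using a uniformly chosen codeword.

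Write
\[
\Lambda=\frac{f_{1}(z)}{f_{*}(z)}=Y+T,\qquad Y=\frac{\phi(\xi)}{Nf_{*}(z)}.
\]
The other codewords are independent of $z$, so $\E T\leq1$. Also $\E[1/\Lambda]=\int f_{*}=1$. By the choice of $N$,
\[
\log Y=(H-W)/2+\zeta-\iota,\qquad0\leq\iota\leq\log2.
\]

\begin{lemma}\label{lem:code}
Suppose that $\Lambda^{*}=e^{-H}Y+T^{*}$ with $T^{*}\geq0$, $\E T^{*}\leq2$ and $\E[1/\Lambda^{*}]\leq1$. Then $U=H+\log\Lambda^{*}-\log\Lambda$ satisfies
\[
\E[UW]=(1+o(1))\,d\,\erf\{H/(2\sqrt d)\}.
\]
\end{lemma}
\begin{proof}
We have
\[
-\log(1+1/\Lambda)\leq\log\Lambda-\log_{+}Y\leq\log(1+T).
\]
Since $\log^{2}(1+x)\leq x$, the middle term has second moment at most $3$. The same holds for $\log\Lambda^{*}-\log_{+}(e^{-H}Y)$. So $U$ is within a bounded $L^{2}$ distance of
\[
V=H+\log_{+}(e^{-H}Y)-\log_{+}Y=\big[(H+W)/2-\zeta+\iota\big]_{0}^{H}.
\]
Put $V_{0}=[(H+W)/2]_{0}^{H}$. If $c>0$, then $|V-V_{0}|\leq\zeta+1$, which is $o(H)$ in probability by (\ref{zeta}). If $c=0$, then $V=V_{0}$ unless $|W|\leq H+2\zeta+2$, an event whose probability tends to zero. Both variables lie in $[0,H]$, so in either case $V-V_{0}$ is $o(H)$ in $L^{2}$. It follows that
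\[
\E[UW]=\E[V_{0}W]+o(H\sqrt d)=\tfrac12\E\big[W\,[W]_{-H}^{H}\big]+o(H\sqrt d).
\]
If $c=0$, the main term is asymptotic to $H\,\E|W|/2=H\,\E W_{+}$, and we use (\ref{wplus}). If $c>0$, the central limit theorem lets us replace $W$ by $\widetilde W\sim\text{Normal}(0,2d)$, for which the main term is $d\,\Prob(|\widetilde W|<H)$. In both cases $d\,\erf\{H/(2\sqrt d)\}$ has the order of $H\sqrt d$, so the error term is negligible.
\end{proof}

\noindent\emph{Proof of the lower bound in Theorem \ref{thm:price}.} Let $H=\log(B^{2}/d^{3/2})\to\infty$, and first assume $H/\sqrt d\to c<\infty$. Put $K=e^{H}$ and let $\nu_{0}$ have density $Kh$. Fix the code and let $\delta$ be the posterior mean under $\nu_{1}$. Any $\delta'\in\mathcal{D}$ has $\int\R(\delta',\cdot)\,d\nu_{0}\leq dK$. By (\ref{brown}),
\[
\int\{\R(\delta',\cdot)-\R(\delta,\cdot)\}\,d\nu_{1}\geq\varrho(\nu_{0}+\nu_{1})-dK-\varrho(\nu_{1})=\mathcal{G}-KI(f_{*}),
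\]
where $\mathcal{G}$ is the gap of Lemma \ref{lem:identity} for $\nu_{0},\nu_{1}$. By (\ref{fisher}), $KI(f_{*})\leq8\sqrt d$. The code lies in the ball, so $\PP(d,B)\geq\E\mathcal{G}-8\sqrt d$.

Lemma \ref{lem:identity} gives
\[
\E\mathcal{G}=\E\big[W\log(1+K/\Lambda)\big]+\E\int K\log\Big(1+\frac{f_{1}}{Kf_{*}}\Big)\Delta f_{*}.
\]
Since $\E f_{1}=f_{*}$ pointwise, the second term is bounded in absolute value by
\[
\E\int\frac{f_{1}}{f_{*}}\,|\Delta f_{*}|=\int|\Delta f_{*}|\leq\E|W|\leq\sqrt{2d}.
\]
Lemma \ref{lem:code} applies to the first term with $\Lambda^{*}=1+\Lambda/K$. This proves the lower bound for $c<\infty$, because $\sqrt d=o(H\sqrt d)$.

If $H/\sqrt d\to\infty$, we use that $\PP(d,B)$ is nondecreasing in $B$. The case just treated gives $\liminf\PP(d,B)/d\geq\erf(c/2)$ for every finite $c$, and the lower bound follows. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{thm:several}.} Take $H=\log M$ and $B^{2}=d^{3/2}\log M$. Draw $M$ independent codes as above, with empirical distributions $\nu_{k}$, marginal densities $f_{k}$ and posterior means $\delta_{k}$. For every estimator $\delta$,
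\[
\frac1M\sum_{k}\int\{\R(\delta,\cdot)-\R(\delta_{k},\cdot)\}\,d\nu_{k}\geq\mathcal{G},
\]
where $\mathcal{G}$ is the gap of Lemma \ref{lem:identity} for the measures $\nu_{k}/M$. By symmetry, $\E\mathcal{G}=\E[UW]$ with
\[
U=\log\frac{\sum_{k}f_{k}(z)}{f_{1}(z)}=H+\log\Lambda^{*}-\log\Lambda,\qquad\Lambda^{*}=\frac{\sum_{k}f_{k}(z)}{Mf_{*}(z)}.
\]
Here $\Lambda^{*}=Y/M+T^{*}$ with $\E T^{*}\leq1$. Since $\Lambda^{*}$ is symmetric in the codes, its law is unchanged if $z$ is drawn from $M^{-1}\sum_{k}f_{k}$, so $\E[1/\Lambda^{*}]=1$. Lemma \ref{lem:code} gives $\E\mathcal{G}=(1+o(1))\sqrt{d/\pi}\log M$. Some realization of the codes has $\mathcal{G}\geq\E\mathcal{G}$, and its posterior means are the required estimators. \qed

\end{document}
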